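# Counting Factors in Expandable Factor Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse factor methods commonly report the number of nonzero columns of an estimated loadings matrix as the number of factors. This count can exceed the rank, because linearly dependent columns can be sparser than every rotation. We ask how fast the column penalties must grow to prevent this, and answer exactly for the prior of expandable factor analysis. With nondecreasing weights $w_j$, every factorization of least penalty has independent nonzero columns if and only if $w_m\ge w_2+\cdots+w_{m-1}$ for all $m$. For weights $\delta^j$ with $1<\delta<2$, the largest possible surplus of columns is $\lceil-\log_\delta(\delta-1)\rceil$. For equal weights, rank $r$ can produce about $r^2/2$ columns, and no more. The surplus persists in large samples: for pervasive factors and a suitably scaled prior, the count from the posterior mode is always consistent if and only if $\delta\ge2$.

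## 1 Introduction

Factor models write a $p\times p$ covariance matrix as $\Omega=\Lambda\Lambda^T+\Sigma$, with $\Sigma$ diagonal. When the number of factors $k^*$ is unknown, one can give $\Lambda$ more columns than necessary, penalize its entries, and count the columns that survive. The likelihood depends on $\Lambda$ only through $\Lambda\Lambda^T$, so the penalty alone chooses among the factorizations of this matrix. These include factorizations with more nonzero columns than the rank.

Hirose and Yamamoto (2015) penalize all columns equally, whereas many priors shrink later columns more strongly (Bhattacharya and Dunson, 2011; Ročková and George, 2016). In expandable factor analysis (Srivastava, Engelhardt and Dunson, 2017), column $j$ carries a logarithmic penalty with weight $\delta^j+1$, and $\delta>2$ is assumed so that prior variances are finite. That paper uses the number of nonzero columns and the rank interchangeably. Its consistency theorem concerns a one-step estimator started from principal components, with $\delta\to\infty$, and does not address which factorization the prior prefers.

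Related work leaves this question open. The theory of sparse rotations keeps the number of columns fixed (Liu et al., 2023). Overfitted models are known to admit spurious columns with a single nonzero entry, obtained by changing $\Sigma$ (Tumura and Sato, 1980; Frühwirth-Schnatter et al., 2023). The surplus columns studied here need no change in $\Sigma$ and can load on a fixed fraction of the variables. The closest results we know are in matrix analysis. Balan et al. (2020) minimize the sum of squared $\ell_1$ norms of the columns and show that $p^2+1$ columns suffice. Johnston et al. (2024) study how many columns are needed when each has limited support. Neither considers increasing weights.

We characterize the weights for which column count and rank must agree, and find the exact worst-case surplus for every geometric growth rate. The positive results come from an explicit algorithm that deletes a dependent column. The negative results come from a construction that forces in surplus columns one at a time. We then transfer both to the posterior mode with unknown $\Sigma$.

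## 2 Minimal loadings matrices

### 2.1 Model and prior

Let $y_i\sim N_p(0,\Lambda\Lambda^T+\Sigma)$ independently $(i=1,\ldots,n)$. The matrix $\Lambda\in\mathbb R^{p\times k}$ has rows $\lambda_d^T$ and columns $\Lambda_j$, and $\nu(\Lambda)$ is its number of nonzero columns. Unmarked norms are Euclidean or Frobenius.

Give the entries of column $j$ independent generalized double Pareto priors with shape $\alpha_j$ and scale $\rho$ (Armagan et al., 2013). Up to a constant, the negative log prior is

$$
P(\Lambda)=\sum_{d=1}^p f(\lambda_d),\qquad f(x)=\sum_j w_j\phi(x_j),\qquad \phi(t)=\log(1+|t|/\rho),
$$

with $w_j=\alpha_j+1$. We allow any weights $0<w_1\le\cdots\le w_k$ and write

$$
W_m=w_1+\cdots+w_m,\qquad K_m=w_2+\cdots+w_m .
$$

Call $\Lambda$ *minimal* if $P(\Lambda)\le P(\Gamma)$ for every $\Gamma\in\mathbb R^{p\times k}$ with $\Gamma\Gamma^T=\Lambda\Lambda^T$. Every global posterior mode is minimal, whatever the data and the independent prior on $\Sigma$.

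### 2.2 Absorbing a column

A Householder reflection lets the leading columns absorb any column beyond the rank.

**Lemma 1.** *Let $\operatorname{rank}(\Lambda)\le r<m\le k$. There is $t\in\mathbb R^r$ with $\|t\|\le1$ such that replacing $\Lambda_j$ by $\Lambda_j+t_j\Lambda_m$ $(j=1,\ldots,r)$ and $\Lambda_m$ by zero preserves $\Lambda\Lambda^T$. The penalty of row $d$ falls by at least $(w_m-W_r)\phi(\lambda_{dm})$.*

All proofs are given in the Supplementary Material. Lemma 1 is sharp enough for geometric weights, but the exact condition for general weights is

$$
w_m\ge K_{m-1}\qquad(m=4,\ldots,k). \tag{1}
$$

Reaching it requires a choice between reflections and plane rotations.

## 3 Deletion algorithm

Let $c\in\mathbb R^m$ be a unit vector, with $3\le m\le k$. Given a pivot $i$, change the sign of $c$ if necessary and write $c_i=\cos\theta$ and $c_{-i}=b\sin\theta$, where $0\le\theta\le\pi/2$, $\|b\|=1$, and the subscript $-i$ removes coordinate $i$. Define

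$$
\tau=\tan(\theta/2),\qquad R_ix=x_{-i}-\tau(x_i+c^Tx)\,b .
$$

**Algorithm 1.** Given $c$, construct a linear map $T:\mathbb R^m\to\mathbb R^{m-1}$.

1. If $m=3$, choose a pivot $i$ that maximizes $|c_i|$ and set $T=R_i$. If $i=1$, exchange the two output coordinates with probability $1/2$.
2. If $m\ge4$, choose the pivot $i=m$ and set $\kappa=(2w_1/K_{m-1})^{1/2}$.
   - (a) If $\tau\le1/(1+\kappa)$, set $T=R_m$.
   - (b) Otherwise, apply the algorithm to $b$ to obtain $T'$, and set $Tx=(T'x_{-m},\ x_m\sin\theta-b^Tx_{-m}\cos\theta)$.

**Lemma 2.** *For all $x$, $\|Tx\|^2=\|x\|^2-(c^Tx)^2$. If (1) holds, then*

$$
E\{f(Tx)\}\le f(x)+K_{m-1}\,\phi(c^Tx), \tag{2}
$$

*with strict inequality when $c^Tx=0$ and the pivot coordinate $x_i$ is nonzero.*

If $c$ is a linear relation among $m$ nonzero columns, applying $T$ to every row removes a column and preserves the likelihood. The map takes at most two values, and under (1) one of them strictly lowers the penalty.

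## 4 Theoretical properties

The first theorem identifies the priors for which counting columns always gives the rank.

**Theorem 1.** *The equality $\nu(\Lambda)=\operatorname{rank}(\Lambda)$ holds for every $p$ and every minimal $\Lambda\in\mathbb R^{p\times k}$ if and only if (1) holds.*

**Corollary 1.** *Let $w_j=\delta^j+1$, $\delta\ge1$ and $k\ge8$. The equality holds for all minimal matrices if and only if $\delta\ge\delta_*=2.00386\ldots$, where $\delta_*$ is the positive root of $\delta^8=\delta^7+\delta^6+\cdots+\delta^2+5$.*

The restriction $\delta>2$ of Srivastava et al. (2017), imposed for an unrelated reason, thus falls short of the exact threshold by less than $0.004$. The next theorem describes what slower growth costs.

**Theorem 2.** *Let $w_j=\delta^j$.*

1. *For $\delta>1$, let $s(\delta)$ be the least integer $s\ge0$ with $\delta^s(\delta-1)\ge1$. Every minimal matrix of rank $r$ has at most $r+s(\delta)$ nonzero columns. For all sufficiently large $r$ and all $k\ge r+s(\delta)$, there are $p$ and $\Lambda^0\in\mathbb R^{p\times r}$ of rank $r$ such that every minimal factorization of $\Lambda^0\Lambda^{0T}$ attains this bound.*
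2. *For $\delta=1$, every minimal matrix of rank $r$ has at most $r(r+1)/2$ nonzero columns. For all $r\ge3$ and $k>r(r-1)/2$, there is such a $\Lambda^0$ for which every minimal factorization has at least $r(r-1)/2+1$.*

The worst-case surplus is zero for $\delta\ge2$, one from the golden ratio up to 2, and two from about $1.466$ up to the golden ratio. For every $\delta>1$ it is bounded independently of $p$, $k$ and $r$. The upper bound in part 1 uses only that $\phi$ is subadditive, nondecreasing in $|t|$ and zero only at zero. It therefore also covers the lasso, bridge and minimax concave penalties.

For the sampling theory, take $\alpha_j=a_n\delta^j$, so that $a_n$ sets the strength of the prior and $\delta$ its growth across columns. Let $\Lambda^*\in\mathbb R^{p\times k^*}$ be the true loadings matrix and $(\hat\Lambda,\hat\Sigma)$ a global posterior mode.

**Theorem 3.** *Suppose that Assumptions A.1–A.4 in the appendix hold. There are constants $p_0$ and $C$, depending only on $(k,\delta,\rho,D_0,\mu_0)$, such that for each fixed $p\ge p_0$ the following hold with probability tending to one as $n\to\infty$.*

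1. *If $\delta\ge2$, then $\nu(\hat\Lambda)=k^*$.*
2. *If $1<\delta<2$, then $\|\hat\Lambda_j\|_1\le C$ for all $j>k^*+s(\delta)$.*
3. *Let $1\le\delta<2$, and let $\Lambda^0$ be a matrix from Theorem 2, with rank $k^*$ and guaranteed column count $m>k^*$. If $\Lambda^*$ stacks sufficiently many copies of $\Lambda^0$, then at least $m$ columns satisfy $\|\hat\Lambda_j\|_1\ge c_0p$, where $c_0>0$ does not depend on the number of copies.*

The count is therefore consistent for all such models exactly when $\delta\ge2$. For $1<\delta<2$, the worst-case number of surplus columns with $\ell_1$ norm of order $p$ is exactly $s(\delta)$. With equal weights, a model with ten factors can be reported as having at least 46, however large the sample.

These results concern the global mode, which a local algorithm need not find, and Theorem 3 keeps $p$ large but fixed. The extremal matrices in Theorem 2 use widely separated magnitudes. The next section shows that a surplus also arises when all nonzero loadings have the same magnitude.

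## 5 Paired comparisons

Suppose that $m\ge5$ objects have independent latent scores and that all pairwise differences are measured. The loadings matrix has rows $M(e_i-e_l)^T$ $(i<l)$, where the $e_i$ are standard basis vectors. It has $m$ columns, rank $m-1$, and weighted count of nonzero entries $(m-1)W_m$.

A factorization with $m-1$ columns corresponds to an orthonormal basis of the vectors $q$ with $\sum_i q_i=0$. The column for $q$ has one nonzero entry for each pair with $q_i\ne q_l$. This gives $m-1$ entries if all but one of the coordinates of $q$ agree, and at least $2(m-2)$ otherwise. No two vectors of the first kind are orthogonal. The weighted count is thus at least $(m-1)w_{m-1}+2(m-2)W_{m-2}$, which exceeds $(m-1)W_m$ when

$$
(m-3)W_{m-2}>(m-1)w_m .
$$

By (S3) below and compactness, every minimal factorization then has a surplus column once $M/\rho$ is large. Five objects suffice for equal weights, and eleven for $w_j=1.5^j$.

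## Appendix: Assumptions

- **A.1** The data are independent $N_p(0,\Omega^*)$, where $\Omega^*=\Lambda^*\Lambda^{*T}+\Sigma^*$ and $1\le k^*\le k$. Also $\Omega^*_{dd}\le D_0$ and $0<D_1\le\Sigma^*_{dd}\le D_2$ for all $d$.
- **A.2** The smallest eigenvalue of $\Lambda^{*T}\Lambda^*$ is at least $\mu_0p$, where $\mu_0>0$.
- **A.3** The prior on the diagonal of $\Sigma$ has a positive continuous density on $[D_1,D_2]^p$ and vanishes elsewhere.
- **A.4** The quantities $k$, $\delta$ and $\rho$ are fixed, $a_n/n^{1/4}\to\infty$, and $a_n/n\to0$.

Assumption A.2 says that the factors are pervasive. Neither sparsity nor distinct eigenvalues are required. Assumption A.3 ensures that a mode exists.

---

# Supplementary Material

Rescaling the loadings and the data, we take $\rho=1$ throughout.

## 1 Deleting columns

### 1.1 Proof of Lemma 1

Choose a unit vector $(c_1,\ldots,c_r,c_m)$ with $c_m\ge0$ and $\sum_{j\le r}c_j\Lambda_j+c_m\Lambda_m=0$. Put $t_j=-c_j/(1+c_m)$. Then

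$$
\sum_{j\le r}t_j\Lambda_j=\frac{c_m}{1+c_m}\Lambda_m,\qquad \|t\|^2=\frac{1-c_m}{1+c_m}\le1 .
$$

Expanding gives $\sum_{j\le r}(\Lambda_j+t_j\Lambda_m)(\Lambda_j+t_j\Lambda_m)^T=\sum_{j\le r}\Lambda_j\Lambda_j^T+\Lambda_m\Lambda_m^T$. The penalty bound follows from $\phi(x+t_jy)\le\phi(x)+\phi(y)$. ∎

### 1.2 Proof of Lemma 2

Write $\bar x=x_{-i}$, $y=x_i$, $\zeta=b^T\bar x$ and $z=c^Tx=y\cos\theta+\zeta\sin\theta$. Put $h=\tau(y+z)$ and $y'=y\sin\theta-\zeta\cos\theta$. Then $R_ix=\bar x-hb$, $h-\zeta=y'$ and $y'^2+z^2=y^2+\zeta^2$. In every case, using induction for step 2(b),

$$
\|Tx\|^2=\|\bar x\|^2-\zeta^2+y'^2=\|x\|^2-z^2 .
$$

*Step 1: an estimate for reflections.* Let $Z=(1+|y|)(1+|z|)$. For each coordinate $l$,

$$
\phi\{(R_ix)_l\}-\phi(\bar x_l)\le\log A_l,\qquad A_l=1+\frac{|b_lh|}{1+|\bar x_l|}. \tag{S1}
$$

Some index $j$ has $b_j\ne0$ and $|\bar x_j|\ge|b_j\zeta|$, since otherwise $|\zeta|\le\sum_l|b_l\bar x_l|<|\zeta|$. Fix such a $j$.

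For $\theta<\pi/2$, substituting $\zeta\sin\theta=z-y\cos\theta$ verifies the identity

$$
h^2=yz\sin\theta\tan\theta+\zeta\tau(1-\cos\theta)(z-y\sec\theta).
$$

Hence $h^2\le|yz|\sin\theta\tan\theta+|\zeta|\tau(\sec\theta-1)(|y|+|z|)$. For $\alpha,\gamma>0$ and $\beta\ge0$, expanding the product gives

$$
\begin{aligned}
\Big(1+\frac{\alpha|h|}{1+\gamma|\zeta|}\Big)(1+\beta|h|)\le{}&1+\tau\Big\{\alpha+\beta+\frac{\alpha\beta}{\gamma}(\sec\theta-1)\Big\}(|y|+|z|)\\
&+\alpha\beta\sin\theta\tan\theta\,|yz| .
\end{aligned}\tag{S2}
$$

This is strict if $z=0$ and $y\ne0$, because then $h\zeta\ne0$.

*Step 2: $m=3$.* If $\theta=0$, then $h=z-y=0$ and the claim follows from monotonicity of the weights. Otherwise, the choice of pivot gives $\theta<\pi/2$ and $|b_1|,|b_2|\le\cot\theta$. Use (S2) with $\alpha=\gamma=|b_j|$ and $\beta=|b_{3-j}|$. The coefficient of $|y|+|z|$ is at most $\tau\cot\theta(1+\sec\theta)=1$, and that of $|yz|$ is at most $\cos\theta$. Thus $A_1A_2\le Z$.

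If $i\in\{2,3\}$, then (S1) gives $f(R_ix)\le f(\bar x)+w_2\log Z\le f(x)+w_2\phi(z)$.

If $i=1$, put $\sigma=\sum_l\phi\{(R_1x)_l\}$. By (S1),

$$
\sigma\le\phi(x_1)+\phi(x_2)+\phi(x_3)+\phi(z).
$$

Since $h=(z-\tau\zeta)\tan\theta$ and $\tau\cot\theta\le1/2$, we also have $|b_lh|\le|z|+\tau|\zeta|\le|z|+(|x_2|+|x_3|)/2$. The mean absolute coordinate of $R_1x$ is therefore at most $|x_2|+|x_3|+|z|$. Concavity and subadditivity give $\sigma/2\le\phi(x_2)+\phi(x_3)+\phi(z)$. Inserting the two bounds in $E\{f(Tx)\}=w_1\sigma+(w_2-w_1)\sigma/2$ proves (2). In both cases strictness comes from (S2).

*Step 3: case 2(a).* Put $K=K_{m-1}$ and $\epsilon=w_1/K=\kappa^2/2\le1/2$. The choice of $j$ gives $A_j\le A:=1+|h|/(1+|\zeta|)$. Moreover $A$ and all $A_l$ are at most $1+|h|$. As $w_j\ge w_1$,

$$
\sum_{l<m}w_l\log A_l\le w_1\log A+K\log(1+|h|)\le K\log\Big\{\Big(1+\frac{\epsilon|h|}{1+|\zeta|}\Big)(1+|h|)\Big\}.
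$$

The condition $\tau\le1/(1+\kappa)$ implies

$$
\sec\theta=\frac{1+\tau^2}{1-\tau^2}\le\frac{2+2\kappa+\kappa^2}{\kappa(2+\kappa)}\le\frac2\kappa ,
$$

so $\epsilon\sec\theta\le\kappa\le1$. In (S2) take $\alpha=\epsilon$ and $\beta=\gamma=1$. The two coefficients are $\tau(1+\epsilon\sec\theta)\le1$ and $\epsilon\sin\theta\tan\theta\le1$. Therefore $f(R_mx)\le f(\bar x)+K\log Z$. Since $K\le w_m$, this proves (2), with strictness as before.

*Step 4: case 2(b).* Keep $K$ and $\epsilon$, and put $\omega=K_{m-2}/K\in[\epsilon,1-\epsilon]$. By induction,

$$
E\{f(Tx)\}\le f(\bar x)+K\{\omega\phi(\zeta)+(1-\omega)\phi(y')\}.
$$

Here $\zeta=z\csc\theta-y\cot\theta$ and $y'=y\csc\theta-z\cot\theta$. Subadditivity followed by Jensen's inequality bounds the term in braces by $\phi(\mu y)+\phi(\mu z)$, where

$$
\mu=(1-\epsilon)\csc\theta+\epsilon\cot\theta=1+\frac{(1-\tau)^2-\kappa^2\tau^2}{2\tau}<1 .
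$$

This proves (2), strictly when $y\ne0$. ∎

## 2 Forcing surplus columns

### 2.1 A general construction

Call $v_1,\ldots,v_m\in\mathbb R^r$ *admissible* if the first $r$ vectors form a basis and the following hold for $q=r,\ldots,m-1$.

- **(I)** The quadratic forms $x\mapsto(v_j^Tx)^2$ $(j\le q)$ are linearly independent on $v_{q+1}^\perp$.
- **(II)** There is $a$ with $a^Tv_{q+1}\ne0$ such that $v_{q+1}$ and $v_j$ $(j\in J)$ are linearly independent whenever $J\subseteq\{1,\ldots,q\}$ satisfies $\sum_{j\in J:\,a^Tv_j=0}w_j\le w_{q+1}$.

Admissibility is preserved by a common invertible linear map and by nonzero rescaling of individual vectors.

**Lemma 3.** *If an admissible sequence of length $m\le k$ exists, there are $p$ and $\Lambda^0\in\mathbb R^{p\times r}$ of rank $r$ such that every minimal factorization of $\Lambda^0\Lambda^{0T}$ has at least $m$ nonzero columns.*

*Proof.* Let $\mathcal U=\{U\in\mathbb R^{r\times k}:UU^T=I_r\}$, a compact set. For $a\in\mathbb R^r$ and any $r\times k$ matrix $U$ with columns $u_j$, define

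$$
f_a(U)=\sum_jw_j\phi(a^Tu_j),\qquad g_a(U)=\sum_jw_j1(a^Tu_j\ne0).
$$

Let $\mathcal F$ and $\mathcal G$ be the sets of finite nonnegative combinations of the $f_a$ and the $g_a$, respectively. If $\Lambda^0$ has rank $r$, the factorizations of $\Lambda^0\Lambda^{0T}$ are the matrices $\Lambda^0U$ with $U\in\mathcal U$, and $P(\Lambda^0U)=\sum_df_{\lambda_d^0}(U)$.

Call two matrices equivalent if they differ by column sign changes and permutations of columns of equal weight. All these functions are invariant under equivalence. Let $d(U,U^0)$ be the distance from $U$ to the class of $U^0$. Call $U^0\in\mathcal U$ *exposed* if, for each $\eta>0$, some $F\in\mathcal F$ satisfies

$$
F(U)\ge F(U^0)-\eta\ \text{ on }\mathcal U,\qquad F(U)\ge F(U^0)+1/\eta\ \text{ when }d(U,U^0)\ge\eta .
$$

This is an approximate peak point condition of the kind used by Bishop and de Leeuw (1959).

It suffices to find an exposed $U^0$ with $m$ nonzero columns. Indeed, take $\eta$ smaller than their norms. Then $F$ exceeds $F(U^0)$ by at least $1/\eta$ at every $U$ with fewer than $m$ nonzero columns. A positive gap remains after we slightly perturb the coefficients of $F$ to rationals and add small positive rational multiples of $f_{e_1},\ldots,f_{e_r}$. Clear denominators and let the coefficient of $f_a$ be the number of rows of $\Lambda^0$ equal to $a^T$.

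*Step 1: if $F\in\mathcal F$, $G\in\mathcal G$, and $U^0$ is the unique minimizer of $F+G$ on $\mathcal U$ up to equivalence, then $U^0$ is exposed.* As $M\to\infty$,

$$
\frac{f_{Ma}(U)}{\log M}\to g_a(U),\qquad \liminf\frac{f_{Ma}(U_M)}{\log M}\ge g_a(U)\quad\text{whenever }U_M\to U. \tag{S3}
$$

Form $F_M\in\mathcal F$ from $F+G$ by replacing each $g_a$ with $f_{Ma}/\log M$. By (S3) and compactness, $\min F_M-F_M(U^0)\to0$, while the minimum of $F_M-F_M(U^0)$ over $\{d(U,U^0)\ge\eta\}$ has positive lower limit. Multiply by a large constant and then take $M$ large.

*Step 2: $[I_r,0]$ is exposed.* Take $G=\sum_i(r+1-i)g_{e_i}$. Each $U\in\mathcal U$ has a nonzero $r\times r$ minor, so there is an injection $\pi$ with $U_{i,\pi(i)}\ne0$ for all $i$. Hence

$$
G(U)\ge\sum_{l\le r}\sum_{i\le l}w_{\pi(i)}\ge\sum_{l\le r}W_l=G([I_r,0]).
$$

Equality requires $w_{\pi(i)}=w_i$ for all $i$ and no other nonzero entries. Step 1 applies.

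*Step 3: adding a column locally.* Suppose that $U^0=[v_1,\ldots,v_q,0]$ is exposed, with $r\le q<m$. Write $u_j$ for its columns, $v=v_{q+1}$, and $\Pi$ for the projection onto $v^\perp$. Let $\mathcal B$ be the union of bases of the spaces $\{u_j,v\}^\perp$ $(j=1,\ldots,k)$. With $a$ from (II) and $L>w_{q+1}/w_1$, put

$$
G=g_a+L\sum_{b\in\mathcal B}g_b,\qquad V^\epsilon=U^0+\epsilon ve_{q+1}^T\quad(\epsilon>0).
$$

Then $G(V^\epsilon)=G(U^0)+w_{q+1}=:G_0$. Choose $\eta_0>0$ so that $\|V-U^0\|<\eta_0$ keeps every nonzero entry of $b^TU^0$ nonzero in $b^TV$, for all $b\in\mathcal B\cup\{a\}$. By (I), we may also require $\eta_0<\min_{j\le q}\|\Pi u_j\|$.

We claim that if $\|V-U^0\|<\eta_0$, $VV^T=I_r+\epsilon^2vv^T$ and $G(V)\le G_0$, then $V$ is equivalent to $V^\epsilon$.

The choice of $L$ forbids any new nonzero entry in $b^TV$ for $b\in\mathcal B$. Thus column $j$ of $V$ is $s_ju_j+t_jv$, and $s_j>0$ for $j\le q$ by the choice of $\eta_0$. Projecting the equation for $VV^T$ gives $\sum_{j\le q}(s_j^2-1)\Pi u_ju_j^T\Pi=0$. By (I), $s_j=1$, so $V=U^0+vt^T$. The equation now reads

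$$
(U^0t)v^T+v(U^0t)^T=(\epsilon^2-\|t\|^2)vv^T,
$$

which forces $U^0t\in\operatorname{span}(v)$. Also, $G(V)\le G_0$ gives

$$
\sum_{j:\ t_j\ne0,\ a^Tu_j=0}w_j\le w_{q+1}.
$$

By (II), $t_1=\cdots=t_q=0$, and hence $\|t\|=\epsilon$. The last display then allows only one nonzero entry in $t$, at a column of weight $w_{q+1}$. This proves the claim.

*Step 4: making the local minimum global.* The function $G$ takes finitely many values; let $\gamma$ be the smallest gap between them. Choose $\eta<\min(\eta_0,\gamma)/2$ with $1/\eta>G_0+\gamma$, and take the corresponding $F$ for the exposed matrix $U^0$. Put $B=(I_r+\epsilon^2vv^T)^{1/2}$ and $U^\epsilon=B^{-1}V^\epsilon\in\mathcal U$. Take $\epsilon$ so small that $F(U^\epsilon)<F(U^0)+\gamma/2$ and $\|BU-U\|<\eta_0/2$ on $\mathcal U$.

Since $g_b(BU)=g_{Bb}(U)$, the function $H(U)=F(U)+G(BU)$ has the form required in Step 1, and

$$
H(U^\epsilon)<F(U^0)+G_0+\gamma/2 .
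$$

If $d(U,U^0)\ge\eta$, then $H(U)\ge F(U^0)+1/\eta>H(U^\epsilon)$. If $d(U,U^0)<\eta$ and $U$ is not equivalent to $U^\epsilon$, Step 3 gives $H(U)\ge F(U^0)-\eta+G_0+\gamma>H(U^\epsilon)$. So $U^\epsilon$ is exposed.

Apply $B^{-1}$ to the admissible sequence and rescale its $(q+1)$th vector by $\epsilon$. Induction on $q$, starting from Step 2, completes the proof. ∎

### 2.2 Two admissible sequences

**Lemma 4.** *If $1\le s<r$ and $w_{r+s}<w_{s+1}+\cdots+w_r$, then any $r+s$ vectors in $\mathbb R^r$ of which every $r$ are independent form an admissible sequence.*

*Proof.* The sum must contain at least two terms, so $s\le r-2$. Let $q=r+l-1$ with $1\le l\le s$.

For (I), fix $j\le q$. Split the other $q-1\le2(r-2)$ vectors into two groups of size at most $r-2$. For each group, choose a vector orthogonal to the group and to $v_{q+1}$, but not to $v_j$. Call these $x$ and $x'$. Among $i\le q$, the product $(v_i^Tx)(v_i^Tx')$ is nonzero only for $i=j$. Polarization gives independence.

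For (II), let $a\ne0$ be orthogonal to the $r-1$ vectors $v_{l+1},\ldots,v_q$. Then $a^Tv_{q+1}\ne0$. A set $J$ with $|J|\ge r$ contains at least $r-l$ of these indices, and their weight is at least $w_{l+1}+\cdots+w_r>w_{r+l}$. Every $J$ allowed in (II) therefore has $|J|\le r-1$, as required. ∎

**Lemma 5.** *For equal weights and $r\ge3$, the basis $e_0,\ldots,e_{r-1}$ of $\mathbb R^r$, followed by the vectors $e_0+e_i+e_j$ $(1\le i<j\le r-1)$, is admissible. Its length is $r(r-1)/2+1$.*

*Proof.* It suffices to check (I) and (II) for $v=e_0+e_i+e_j$ against all the other $r(r-1)/2$ vectors $u$.

Let $M$ be symmetric with $Mv=0$ and $u^TMu=0$ for all these $u$. Its diagonal vanishes, and $M_{ll'}=-M_{0l}-M_{0l'}$ for distinct $l,l'\ge1$. Coordinates $i$ and $j$ of $Mv=0$ give $M_{0j}=M_{0i}=0$. Each remaining coordinate $l\ge1$ gives $M_{0l}=0$, so $M=0$. The space of symmetric matrices with $Mv=0$ has dimension $r(r-1)/2$. The functionals $M\mapsto u^TMu$ are thus a basis of its dual, which is (I).

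For (II), take $a=e_i$. The $r-1$ vectors of the sequence with nonzero coordinate $i$, which include $v$, form a basis of the hyperplane orthogonal to $e_0-\sum_{l\ne0,i}e_l$. Every other vector of the sequence has inner product $\pm1$ with this normal. With equal weights, $J$ contains at most one such vector, so (II) holds. ∎

## 3 Proofs of the main results

### 3.1 Proof of Theorem 1 and Corollary 1

Suppose that (1) holds and that a minimal $\Lambda$ has $m$ nonzero columns which are dependent. Moving them to the first $m$ positions does not increase $P$. If $m=2$, the vector in the proof of Lemma 1 has $|t_1|<1$, so absorption strictly lowers $P$. If $m\ge3$, let $c$ be a unit linear relation among the columns and apply $T$ to every row. By Lemma 2, $T$ is an isometry on $c^\perp$, so $\Lambda\Lambda^T$ is preserved. The pivot column is nonzero, so the expected penalty strictly decreases. Both cases contradict minimality.

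If (1) fails at $m$, apply Lemmas 3 and 4 with $r=m-1$ and $s=1$.

For the corollary, (1) reads $\psi_m(\delta)=\delta^m-\sum_{j=2}^{m-1}\delta^j-(m-3)\ge0$. Each $\psi_m(\delta)/\delta^m$ is increasing, and $\psi_8(2)<0<\psi_8(3)$. Writing $\delta_*=2+\eta$, the equation $\psi_8(\delta_*)=0$ becomes $\eta\delta_*^8=1+\eta-\eta^2\in(1,2)$. Hence $\psi_{m+1}(\delta_*)-\psi_m(\delta_*)=\eta\delta_*^m-1$ is negative for $m\le7$ and positive for $m\ge8$. The constraint at $m=8$ therefore implies all the others. ∎

### 3.2 Proof of Theorem 2

Let $\delta>1$ and $s=s(\delta)$. If $m>r+s$, then $w_m\ge\delta^{r+1}/(\delta-1)>W_r$. By Lemma 1, column $m$ of a minimal matrix of rank $r$ is zero. Attainment is trivial if $s=0$. If $s\ge1$, then $\delta^{s-1}(\delta-1)<1$, so for all large $r$,

$$
\delta^{r+s}<\frac{\delta^{r+1}-\delta^{s+1}}{\delta-1}=w_{s+1}+\cdots+w_r .
$$

Lemmas 3 and 4 apply.

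For $\delta=1$, the lower bound follows from Lemmas 3 and 5. The upper bound is the usual Carathéodory argument. If $\nu(\Lambda)>r(r+1)/2$, there is a nontrivial relation $\sum_js_j\Lambda_j\Lambda_j^T=0$ among the nonzero columns. Scaling column $j$ by $(1+ts_j)^{1/2}$ preserves $\Lambda\Lambda^T$ for small $|t|$. The penalty is strictly concave in $t$, so $t=0$ is not a minimum. ∎

### 3.3 Proof of Theorem 3

Write $r=k^*$ and let $P$ have weights $w_j=\delta^j$. Let $P^*$ be the minimum of $P$ over the compact set of $\Lambda$ for which $\Omega^*-\Lambda\Lambda^T$ is diagonal with entries in $[D_1,D_2]$. Let $\mathcal M$ be the set of minimizers. Subscripts $\le$ and $>$ select the first $r$ and the remaining columns or coordinates. Positive constants $c$ and $C$ may change between lines, and are independent of $p$ in Steps 2–4.

*Step 1: reduction to $\mathcal M$.* Put $S=n^{-1}\sum_iy_iy_i^T$, $\hat\Omega=\hat\Lambda\hat\Lambda^T+\hat\Sigma$, and

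$$
\ell(\Omega)=\operatorname{tr}(\Omega^{-1}S)-\log\det(\Omega^{-1}S)-p\ge0 .
$$

Then $n\ell(\Omega^*)=O_P(1)$. Compare the mode with a fixed element of $\mathcal M$. The log prior on $\Sigma$ is bounded, and the term $1$ in the weights $a_n\delta^j+1$ contributes nonnegatively at the mode. Hence

$$
\tfrac n2\,\ell(\hat\Omega)+a_n\{P(\hat\Lambda)-P^*\}\le O_P(1). \tag{S4}
$$

By A.4, $\hat\Omega\to\Omega^*$ in probability and $P(\hat\Lambda)\le P^*+o_P(1)$. By compactness, the distance from $\hat\Lambda$ to $\mathcal M$ tends to zero in probability.

*Step 2: structure of $\mathcal M$.* For $\Lambda\in\mathcal M$, the diagonal matrix $\Lambda\Lambda^T-\Lambda^*\Lambda^{*T}$ has rank at most $2k$, so it vanishes outside a set $E$ of at most $2k$ rows. Take $p\ge4kD_0/\mu_0$. For any set $E$ of this size and any $u\in\mathbb R^r$, A.1 and A.2 give

$$
\sum_{d\notin E}(u^T\lambda_d^*)^2\ge\frac{\mu_0p}2\|u\|^2,\qquad \sum_{d\notin E}|u^T\lambda_d^*|\ge\frac{\mu_0p}{2D_0^{1/2}}\|u\|. \tag{S5}
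$$

The rows of $\Lambda^*$ outside $E$ thus span $\mathbb R^r$. Their Gram matrix equals that of the corresponding rows of $\Lambda$, so there is $U\in\mathcal U$ with $\lambda_d=U^T\lambda_d^*$ for $d\notin E$. Inner products with these rows give $U\lambda_d=\lambda_d^*$ for $d\in E$.

All rows of $\Lambda$ and $\Lambda^*U$ have norm at most $D_0^{1/2}$, and on that range $c|t|\le\phi(t)\le|t|$. The two matrices differ in at most $2k$ rows, so

$$
P(\Lambda^*U)\le P^*+C\le\min_{U'\in\mathcal U}P(\Lambda^*U')+C. \tag{S6}
$$

*Step 3: parts 2 and 3.* If $j>r+s(\delta)$, then $w_j>W_r$. Lemma 1 and (S6) give $\|\Lambda^*u_j\|_1\le C$, and hence $\|\Lambda_j\|_1\le C$. Step 1 proves part 2.

If $\Lambda^*$ stacks $L$ copies of $\Lambda^0$, then (S6) places $P(\Lambda^0U)$ within $C/L$ of its minimum. On the compact set of exact minimizers, the $m$th largest column norm of $U$ is bounded away from zero. The same is therefore true of these approximate minimizers, uniformly for large $L$. Now (S5) and Step 1 prove part 3.

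*Step 4: if $\delta\ge2$, every $\Lambda\in\mathcal M$ is $[\Lambda^*Q,0]$ with $Q$ orthogonal.* Here $w_j-W_r\ge1$ for $j>r$. Applying Lemma 1 to $U$, once for each column $j>r$, gives an orthogonal matrix $Q=U_\le+U_>B$, where the entries of $B$ lie in $[-1,1]$.

Compare $\Lambda$ with $[\Lambda^*Q,0]$. For $d\notin E$, the penalty of row $d$ falls by at least $\sum_{j>r}\phi(\lambda_{dj})$. For $d\in E$,

$$
Q^T\lambda_d^*=Q^TU\lambda_d=\lambda_{d,\le}+Q^TU_>(\lambda_{d,>}-B\lambda_{d,\le}),
$$

so it falls by at least $\sum_{j>r}\phi(\lambda_{dj})-C\|U_>\|$. Since $\Lambda\in\mathcal M$, these bounds and (S5) give

$$
cp\,\|U_>\|\le\sum_d\sum_{j>r}\phi(\lambda_{dj})\le C\|U_>\| .
$$

For $p>C/c$ this forces $U_>=0$ and $\Lambda_>=0$. Hence $\Lambda=[\Lambda^*Q,0]$.

*Step 5: exact zeros.* Constants may now depend on $p$ and $\Omega^*$, and inequalities hold with probability tending to one. By Steps 1 and 4, $\hat\Lambda_\le$ approaches the set of rotations of $\Lambda^*$, so it has rank $r$, and $\beta=\|\hat\Lambda_>\|=o_P(1)$.

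Put $\Psi=\hat\Lambda_\le\hat\Lambda_\le^T$ and $\xi=\|\hat\Omega-\Omega^*\|+\beta^2$. The off-diagonal entries of $\Psi-\Lambda^*\Lambda^{*T}$ are at most $\xi$ in magnitude. We recover the diagonal by the row deletion argument of Anderson and Rubin (1956). By (S5), for each $d$ there are disjoint sets $I$ and $J$ of $r$ rows, not containing $d$, on which $\Lambda^*$ is invertible. Then $\Psi_{dd}=\Psi_{dJ}\Psi_{IJ}^{-1}\Psi_{Id}$ is a smooth function of off-diagonal entries, so $\|\Psi-\Lambda^*\Lambda^{*T}\|\le C\xi$.

Up to rotation, $\hat\Lambda_\le$ equals $\Psi_{\cdot I}\Psi_{II}^{-1/2}$, which is smooth in $\Psi$. It thus lies within $C\xi$ of a rotation of $\Lambda^*$. Since $P$ is Lipschitz,

$$
P(\hat\Lambda)\ge P^*-C\xi+c\beta .
$$

Let $\Delta=\|\hat\Omega-S\|$. Then $\ell(\hat\Omega)\ge c\Delta^2$ and $\xi\le\Delta+O_P(n^{-1/2})+\beta^2$. Substitution in (S4) yields

$$
n\Delta^2+a_n\beta=O_P(1+a_n^2/n). \tag{S7}
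$$

Suppose that $\hat\Lambda_j\ne0$ for some $j>r$. The derivative of the log posterior under rescaling of this column vanishes, so

$$
(a_n\delta^j+1)\sum_d\frac{|\hat\lambda_{dj}|}{1+|\hat\lambda_{dj}|}=n\,\hat\Lambda_j^T\hat\Omega^{-1}(S-\hat\Omega)\hat\Omega^{-1}\hat\Lambda_j .
$$

This implies $1\le Cn\Delta\beta/a_n$. By (S7) and A.4, however,

$$
n\Delta\beta/a_n=O_P\big(n^{1/2}/a_n^2+a_n/n\big)=o_P(1).
$$

Therefore $\operatorname{pr}(\hat\Lambda_>=0)\to1$, which proves part 1. ∎
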